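# A short proof of hierarchy convergence for robust equilibrium constrained polynomial problems under a constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Chuong, Yu, Eberhard, Li and Liu for robust equilibrium constrained polynomial problems. The theorem states that an optimal solution exists and that the linear programming (LP) and bounded degree DSOS, SDSOS and SOS relaxation values increase to the optimal value. The hypotheses are the original ones: the problem is feasible, the uncertainty sets are polytopes, the sets of the variational inequality are convex and satisfy the Mangasarian–Fromovitz condition, the constraints generate the polynomial algebra, and either the feasible set is bounded or the objective is coercive. We invoke no Positivstellensatz. Instead, we fix the objective, and then each variable in turn, at the supremum of its certified lower bounds. One polynomial identity shows that these choices are consistent. They define a feasible point whose objective value is the limit of the relaxation values, which proves existence and convergence together.

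**Keywords** Global optimization · Robust optimization · Equilibrium constraint · Linear programming hierarchy · Positivstellensatz

## 1 Introduction

An *equilibrium constrained* optimization problem requires some of its variables to solve a variational inequality that depends on the others [16]. When the constraint data are uncertain, *robust optimization* [4] imposes each constraint for all admissible data. Chuong, Yu, Eberhard, Li and Liu [7] studied the following model, which has both features, and applied it to electric vehicle charging.

**Robust equilibrium constrained polynomial programs.** Let $f,f_j,f_{i,j},g_j,g_{i,j}$ be real polynomials on $\mathbb R^n\times\mathbb R^m$, and let $\Gamma:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ be a polynomial map. Given polytopes $U=\operatorname{conv}\{\bar u^1,\dots,\bar u^{l_1}\}\subset\mathbb R^l$ and $V=\operatorname{conv}\{\bar v^1,\dots,\bar v^{r_1}\}\subset\mathbb R^r$, put

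$$Z(x):=\Big\{z\in\mathbb R^m \;\Big|\; g_j(x,z)+\sum_{i=1}^r v_i g_{i,j}(x,z)\le0,\ j=1,\dots,s_2,\ \forall v\in V\Big\}.$$

The problem is

$$\begin{aligned}\min_{(x,y)}\Big\{f(x,y)\;\Big|\;& f_j(x,y)+\sum_{i=1}^l u_if_{i,j}(x,y)\le0,\ j=1,\dots,s_1,\ \forall u\in U,\\ & y\in Z(x),\ \ \langle\Gamma(x,y),z-y\rangle\ge0,\ \forall z\in Z(x)\Big\}.\end{aligned}\tag{REP}$$

As in [7], we assume throughout that the feasible set $K$ of (REP) is nonempty and that every $Z(x)$ is convex.

Semidefinite relaxations of bilevel and equilibrium constrained polynomial problems without uncertainty appear in [10, 11]. The relaxations of [7] are instead of the bounded degree type of [6, 15]. The main theorem [7, Theorem 3.2] assumes a constraint qualification, boundedness of $K$, and that the constraints generate the polynomial algebra. It states that (REP) has a solution and that four hierarchies converge to its value. A variant [7, Theorem 3.4] replaces boundedness by coercivity of $f$. The original proof introduces multipliers through the Karush–Kuhn–Tucker theorem of [13], shows that $K$ is closed, and then quotes the convergence of the LP hierarchy from [6, 14].

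The main difficulty lies in this last step, which rests on Krivine's Positivstellensatz [12]. Several proofs of that result are known:

- The algebraic proof, due to Becker and Schwartz [3] and presented by Marshall [18, Sect. 5.4], takes a maximal object by Zorn's lemma, constructs a real homomorphism from it, and removes a denominator by iteration.
- The functional-analytic proof [5] uses separation in an infinite-dimensional space, the Krein–Milman theorem and the multiplicativity of pure states. A reduction to the Positivstellensatz for quadratic modules is given in [19].
- The constructive approach [2, 20] adds variables, chooses a penalty term by compactness, and applies Pólya's theorem. A recent version, which lifts to a cube, gives degree bounds [9].

In this paper, we prove both theorems of [7], under their original hypotheses, without these tools. The central step shows that one may adjoin the *equation* $a=t$ when $t$ is the supremum of the certified lower bounds of a polynomial $a$. We apply it once to the objective and once to each variable, and obtain the coordinates of a minimizer. There is no homomorphism to verify and no denominator to remove, and closedness of $K$ is never needed.

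The closest earlier argument is the algebraic one [3, 18]. Our identity (2.5) adapts its device for improving a certified bound by a fixed amount, and defining values through certified bounds also comes from there. Proposition 2.4 is itself a form of Krivine's theorem. The contribution is the shorter proof, in which that one identity replaces all three stages of the algebraic argument. For the multipliers, normalized as in [7, 10], we follow the classical route to Fritz John conditions through a theorem of the alternative [8, 17].

Section 2 proves dual characterizations of feasibility and of the minimum value. Section 3 deduces the two convergence theorems, and Section 4 concludes.

## 2 Preliminaries and two dual characterizations

We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$, and set $\sup\emptyset=-\infty$. A family of polynomials *generates* $\mathbb R[w]$ if every element of $\mathbb R[w]$ is a real polynomial in its members.

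Let $\mathbf{SOS}_d$ be the cone of sums of squares of degree at most $d$. Its subcone $\mathbf{SDSOS}_d$ consists of sums of squares of polynomials with at most two terms. The smaller cone $\mathbf{DSOS}_d$ consists of nonnegative combinations of polynomials $\mu^2$ and $(\mu\pm\mu')^2$, where $\mu,\mu'$ are monomials [1]. We use only that these cones contain $0$ and consist of nonnegative polynomials.

Put $L:=l_1s_1$ and $s:=r_1s_2$. Enumerate the polynomials

$$f_j+\sum_{i=1}^l\bar u_i^kf_{i,j}\quad(j\le s_1,\ k\le l_1)\qquad\text{and}\qquad g_j+\sum_{i=1}^r\bar v_i^kg_{i,j}\quad(j\le s_2,\ k\le r_1)$$

as $\varphi_1,\dots,\varphi_L$ and $\psi_1,\dots,\psi_s$, respectively. The constraints are affine in $u$ and $v$. Hence the first group of constraints in (REP) says that all $\varphi_i(x,y)\le0$, and $Z(x)=\{z\mid\psi_j(x,z)\le0,\ j=1,\dots,s\}$.

**Definition 2.1** The *Mangasarian–Fromovitz constraint qualification* (MFCQ) holds if, for all $x\in\mathbb R^n$ and $y\in Z(x)$, some $\omega\in\mathbb R^m$ satisfies

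$$\langle\nabla_y\psi_j(x,y),\omega\rangle<0\quad\text{for all } j\in A(x,y):=\{j\mid\psi_j(x,y)=0\}.$$

With $\lambda=(\lambda_0,\dots,\lambda_s)$, let $(G_\gamma)_{\gamma\in J_G}$ be the list

$$\varphi_1,\dots,\varphi_L,\qquad\psi_1,\dots,\psi_s,\qquad-\lambda_0,\dots,-\lambda_s,$$

and let $(H_\gamma)_{\gamma\in J_H}$ be the list

$$\lambda_1\psi_1,\dots,\lambda_s\psi_s,\qquad\text{the $m$ components of }\ \lambda_0\Gamma+\sum_{j=1}^s\lambda_j\nabla_y\psi_j,\qquad\|\lambda\|^2-1.$$

Up to indexing, these are the polynomials in [7, (2.6)–(2.7)]. We first give a direct proof of [7, Proposition 2.3].

**Proposition 2.2** (Feasibility) *Assume (MFCQ). Then $(x,y)\in K$ if and only if some $\lambda\in\mathbb R^{s+1}$ satisfies*

$$G_\gamma(x,y,\lambda)\le0\quad(\gamma\in J_G),\qquad H_\gamma(x,y,\lambda)=0\quad(\gamma\in J_H).\tag{2.1}$$

*Proof* Both conditions require $y\in Z(x)$ and all $\varphi_i(x,y)\le0$, so assume these. Put $a_0:=\Gamma(x,y)$, $a_j:=\nabla_y\psi_j(x,y)$ and $B:=\{0\}\cup A(x,y)$. Then (2.1) asks for a unit vector $\lambda\ge0$, supported on $B$, with $\sum_j\lambda_ja_j=0$. By rescaling, one exists exactly when $0\in D:=\operatorname{conv}\{a_j\mid j\in B\}$.

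Next, $0\notin D$ if and only if

$$\text{some }\xi\in\mathbb R^m\text{ satisfies }\langle a_j,\xi\rangle<0\text{ for all }j\in B.\tag{2.2}$$

This is Gordan's alternative [8]. Such a $\xi$ clearly excludes $0$ from $D$. Conversely, if $0\notin D$, the point $b\in D$ of least norm satisfies $\langle a_j,b\rangle\ge\|b\|^2>0$ for $j\in B$, so $\xi=-b$ works.

It remains to show that (2.2) holds exactly when the variational inequality fails. Given $\xi$, the point $z=y+\varepsilon\xi$ lies in $Z(x)$ for small $\varepsilon>0$, and $\langle a_0,z-y\rangle<0$. Conversely, suppose that $z\in Z(x)$ and $\langle a_0,z-y\rangle<0$. The segment from $y$ to $z$ lies in $Z(x)$, so differentiation along it gives $\langle a_j,z-y\rangle\le0$ for $j\in A(x,y)$. With $\omega$ from (MFCQ), the vector $\xi=z-y+\varepsilon\omega$ satisfies (2.2) for small $\varepsilon>0$. □

We turn to lower bounds. For a finite family $h=(h_p)_{p\in J}$ in $\mathbb R[w]=\mathbb R[w_1,\dots,w_N]$, define

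$$X(h):=\{w\in\mathbb R^N\mid0\le h_p(w)\le1,\ p\in J\},$$

$$S_k(h):=\Big\{\sum_{\alpha,\beta\in\mathbb N_0^J,\ |\alpha|+|\beta|\le k}c_{\alpha,\beta}\prod_{p\in J}h_p^{\alpha_p}(1-h_p)^{\beta_p}\;\Big|\;c_{\alpha,\beta}\ge0\Big\},\qquad S(h):=\bigcup_{k\in\mathbb N}S_k(h).$$

The set $S(h)$ contains the nonnegative constants and is closed under sums and products. The same is therefore true of $S(h)+I$ for every ideal $I$. Members of $S(h)$ are nonnegative on $X(h)$.

**Lemma 2.3** (Fixing one polynomial) *Suppose that $h$ generates $\mathbb R[w]$, and let $I$ be an ideal such that $-1\notin T:=S(h)+I$. For every $a\in\mathbb R[w]$, the number $t:=\sup\{\rho\in\mathbb R\mid a-\rho\in T\}$ is finite, and*

$$-1\notin T+(a-t)\,\mathbb R[w].\tag{2.3}$$

*Proof* We start with the standard observation that

$$\text{for every }q\in\mathbb R[w]\text{ there is }c>0\text{ with }c\pm q\in S(h).\tag{2.4}$$

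Indeed, every product $\mu$ of members of $h$, including the empty product, satisfies $1\pm\mu\in S(h)$. For the minus sign, use induction and $1-h_p\mu=(1-h_p)+h_p(1-\mu)$. Now write $q=\sum_\mu b_\mu\mu$ and take $c=1+\sum_\mu|b_\mu|$.

Choose $c_0>0$ with $c_0\pm a\in S(h)$. Then $t\ge-c_0$. If $a-\rho\in T$, then $c_0-\rho\in T$. Since $T$ contains no negative constant, $t\le c_0$.

Suppose that (2.3) fails. Then $(a-t)q=1+\sigma$ for some $q\in\mathbb R[w]$ and $\sigma\in T$. Choose $c$ for $q$ as in (2.4). For every $\varepsilon>0$ we have $a-t+\varepsilon\in T$, and hence

$$c\,(a-t+2\varepsilon)-1=(c-q)(a-t+\varepsilon)+\varepsilon(c+q)+\sigma\in T.\tag{2.5}$$

Dividing by $c$ and using the definition of $t$ gives $t-2\varepsilon+1/c\le t$. This is false for $\varepsilon<1/(2c)$. □

**Proposition 2.4** (Minimum value) *Suppose that $h$ generates $\mathbb R[w]$ and that $X(h)\ne\emptyset$. For every $f\in\mathbb R[w]$ there is $\bar w\in X(h)$ with*

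$$f(\bar w)=\sup\{t\in\mathbb R\mid f-t\in S(h)\}.\tag{2.6}$$

*Proof* Since $X(h)\neq\emptyset$, we have $-1\notin S(h)$. Starting from the zero ideal, apply Lemma 2.3 to $a=f,w_1,\dots,w_N$ in turn, each time adjoining $a-t$ to the ideal. This gives real numbers $t_0,t_1,\dots,t_N$, where $t_0$ is the supremum in (2.6), such that

$$-1\notin T:=S(h)+I,\qquad I:=(f-t_0,\ w_1-t_1,\ \dots,\ w_N-t_N).$$

Put $\bar w:=(t_1,\dots,t_N)$. Every polynomial $q$ is congruent to the constant $q(\bar w)$ modulo $I$. Thus $q\in T$ implies $q(\bar w)\in T$, and so $q(\bar w)\ge0$. Taking $q=h_p$ and $q=1-h_p$ gives $\bar w\in X(h)$. Taking $q=\pm(f-t_0)$ gives $f(\bar w)=t_0$. □

The following example shows the construction at work and explains why $\varepsilon$ is needed in (2.5).

**Example 2.5** (An unattained supremum) Let $N=1$, $h=(w)$ and $f=(w-\frac12)^2$. By Proposition 2.4, $t_0=\min_{[0,1]}f=0$. Yet $f\notin S(h)$, because every nonzero member of $S(h)$ is positive at $\frac12$. After $f$ is adjoined to the ideal, the congruences

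$$w-\frac12+\frac1{2k}\equiv\frac{(2w)^k}{2k}\pmod f,\qquad k\in\mathbb N,$$

give $t_1\ge\frac12$. Evaluation at $\frac12$ gives the reverse inequality, so the construction returns the minimizer.

## 3 Convergence of the bounded degree hierarchies

From now on $w=(x,y,\lambda)$. We fix $d\in\mathbb N_0$ and let $\mathcal C$ be any of the cones

$$\{0\},\qquad\mathbf{DSOS}_d,\qquad\mathbf{SDSOS}_d,\qquad\mathbf{SOS}_d\tag{3.1}$$

in $\mathbb R[x,y,\lambda]$. We write $\operatorname{val}(\cdot)$ for optimal values, so that $\operatorname{val}(\mathrm{REP})=\inf_Kf$.

### 3.1 Relaxations for a bounded feasible set

The hypotheses of [7, Theorem 3.2] are (MFCQ) and the following two.

**Assumption A.** There is $M_K>0$ such that $\|(x,y)\|^2\le M_K$ on $K$.

**Assumption B.** The polynomials $1,\varphi_1,\dots,\varphi_L,\psi_1,\dots,\psi_s$ generate $\mathbb R[x,y]$.

Take any $R>0$ such that all $-G_\gamma\le R$ on the ball $\Omega:=\{w\mid\|w\|^2\le1+M_K\}$. Let $\widehat G$ be the family

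$$-G_\gamma/R\quad(\gamma\in J_G),\qquad -H_\gamma,\ H_\gamma\quad(\gamma\in J_H).$$

**Relaxation problems.** For $k\in\mathbb N$, consider

$$\sup\{t\in\mathbb R\mid f-t\in S_k(\widehat G)+\mathcal C\}.\tag{$\mathrm{P1}_k^{\mathcal C}$}$$

The four cones in (3.1) give, in order, the problems $(\mathrm{LP1}_k)$, $(\mathrm{LP1}^d_k)$, $(\mathrm{SOCP1}^d_k)$ and $(\mathrm{SDP1}^d_k)$ of [7].

**Theorem 3.1** (Convergence of relaxations [7, Theorem 3.2]) *Suppose that Assumptions A and B and (MFCQ) hold. Then (REP) has an optimal solution $(\bar x,\bar y)$. For each cone $\mathcal C$ in (3.1),*

$$\operatorname{val}(\mathrm{P1}_k^{\mathcal C})\le\operatorname{val}(\mathrm{P1}_{k+1}^{\mathcal C})\le\operatorname{val}(\mathrm{REP})=f(\bar x,\bar y)\quad\text{for all }k\in\mathbb N,$$

*and $\lim_{k\to\infty}\operatorname{val}(\mathrm{P1}_k^{\mathcal C})=\operatorname{val}(\mathrm{REP})$.*

*Proof* We first check that $(x,y,\lambda)\mapsto(x,y)$ maps $X(\widehat G)$ onto $K$. A point of $X(\widehat G)$ satisfies (2.1), so its projection lies in $K$ by Proposition 2.2. Conversely, for $(x,y)\in K$, that proposition gives $\lambda$ satisfying (2.1). Since $\|\lambda\|=1$, the point $(x,y,\lambda)$ lies in $\Omega$. At this point $0\le-G_\gamma/R\le1$ and $H_\gamma=0$, so it lies in $X(\widehat G)$.

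Each $\varphi_i$, $\psi_j$ and $\lambda_j$ is a scalar multiple of a member of $\widehat G$. By Assumption B, the family $\widehat G$ therefore generates $\mathbb R[x,y,\lambda]$.

The cones $S_k(\widehat G)$ increase with $k$, so the values of each hierarchy are nondecreasing. Proposition 2.4 now gives $(\bar x,\bar y,\bar\lambda)\in X(\widehat G)$, and thus $(\bar x,\bar y)\in K$, with

$$f(\bar x,\bar y)=\lim_{k\to\infty}\operatorname{val}(\mathrm{P1}_k^{\{0\}}).\tag{3.2}$$

If $f-t\in S_k(\widehat G)+\mathcal C$, then $f\ge t$ on $X(\widehat G)$, so $t\le\operatorname{val}(\mathrm{REP})$. As $0\in\mathcal C$, we obtain

$$\operatorname{val}(\mathrm{P1}_k^{\{0\}})\le\operatorname{val}(\mathrm{P1}_k^{\mathcal C})\le\operatorname{val}(\mathrm{REP})\le f(\bar x,\bar y).$$

By (3.2), the first term tends to the last. All the assertions follow. □

### 3.2 Relaxations for a coercive objective

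Here $K$ may be unbounded.

**Assumption C.** $f(x,y)\to+\infty$ as $\|(x,y)\|\to\infty$.

Fix $\tau\ge f(x_0,y_0)$ for some $(x_0,y_0)\in K$. Under Assumption C, the set $\Omega_0:=\{(x,y,\lambda)\mid f(x,y)+\|\lambda\|^2\le1+\tau\}$ is compact. Take any $R_0>0$ that bounds $\tau-f$ and all $-G_\gamma$ from above on $\Omega_0$. Let $\widehat G^0$ be the family

$$(\tau-f)/R_0,\qquad-G_\gamma/R_0\quad(\gamma\in J_G),\qquad-H_\gamma,\ H_\gamma\quad(\gamma\in J_H).$$

**Relaxation problems.** For $k\in\mathbb N$, consider

$$\sup\{t\in\mathbb R\mid f-t\in S_k(\widehat G^0)+\mathcal C\}.\tag{$\mathrm{P2}_k^{\mathcal C}$}$$

The last three cones in (3.1) give the problems $(\mathrm{LP2}^d_k)$, $(\mathrm{SOCP2}^d_k)$ and $(\mathrm{SDP2}^d_k)$ of [7].

**Theorem 3.2** (Convergence of relaxations, cf. [7, Theorem 3.4]) *Suppose that Assumptions B and C and (MFCQ) hold. Then all conclusions of Theorem 3.1 hold with $(\mathrm{P2}_k^{\mathcal C})$ in place of $(\mathrm{P1}_k^{\mathcal C})$.*

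*Proof* The set $K_\tau:=\{(x,y)\in K\mid f(x,y)\le\tau\}$ is nonempty, and $\inf_{K_\tau}f=\operatorname{val}(\mathrm{REP})$. By Proposition 2.2, $X(\widehat G^0)$ projects into $K_\tau$. Conversely, let $(x,y)\in K_\tau$ and choose $\lambda$ satisfying (2.1). Then $(x,y,\lambda)\in\Omega_0$, so this point lies in $X(\widehat G^0)$ by the choice of $R_0$. Thus $X(\widehat G^0)$ projects onto $K_\tau$. From its second paragraph on, the proof of Theorem 3.1 now applies with $\widehat G^0$ in place of $\widehat G$. □

**Remark 3.3** (The constructed solution) The point $\bar w$ in the proof of Proposition 2.4 is the lexicographically least minimizer of $f$ on $X(h)$. Indeed, let $w'$ be a minimizer that agrees with $\bar w$ in its first $i-1$ coordinates. Every member of $S(h)+(f-t_0,w_1-t_1,\dots,w_{i-1}-t_{i-1})$ is nonnegative at $w'$, so $w_i'\ge t_i$. The construction uses exact suprema and is not a finite numerical algorithm.

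## 4 Conclusions and outlook

Under their original hypotheses, both convergence theorems of [7] follow from two elementary facts. Gordan's alternative converts the variational inequality into polynomial constraints. Identity (2.5), used once for the objective and once for each variable, then produces a feasible point at which the limit of the lower bounds is attained.

Like the original theorems, the argument gives no rate of convergence; degree bounds for the underlying LP certificates are obtained by other means in [9]. It would be useful to know whether a version of Lemma 2.3 with approximate suprema yields a stable way to recover nearly optimal points from finitely many relaxations.

## References

1. Ahmadi, A.A., Majumdar, A.: DSOS and SDSOS optimization: more tractable alternatives to sum of squares and semidefinite optimization. SIAM J. Appl. Algebra Geom. **3**, 193–230 (2019)
2. Averkov, G.: Constructive proofs of some Positivstellensätze for compact semialgebraic subsets of $\mathbb R^d$. J. Optim. Theory Appl. **158**, 410–418 (2013). arXiv:1201.4066
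3. Becker, E., Schwartz, N.: Zum Darstellungssatz von Kadison-Dubois. Arch. Math. **40**, 421–428 (1983)
4. Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: Robust Optimization. Princeton University Press, Princeton (2009)
5. Burgdorf, S., Scheiderer, C., Schweighofer, M.: Pure states, nonnegative polynomials and sums of squares. Comment. Math. Helv. **87**, 113–140 (2012). arXiv:0905.4161
6. Chuong, T.D., Jeyakumar, V., Li, G.: A new bounded degree hierarchy with SOCP relaxations for global polynomial optimization and conic convex semi-algebraic programs. J. Global Optim. **75**, 885–919 (2019)
7. Chuong, T.D., Yu, X., Eberhard, A., Li, C., Liu, C.: Hierarchy relaxations for robust equilibrium constrained polynomial problems and applications to electric vehicle charging scheduling. J. Global Optim. **90**, 781–811 (2024)
8. Gordan, P.: Ueber die Auflösung linearer Gleichungen mit reellen Coefficienten. Math. Ann. **6**, 23–28 (1873)
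9. Heijmans-Kuryatnikova, O., Vera, J.C., Zuluaga, L.F.: Degree bounds for Positivstellensätze of general semialgebraic sets (2026). arXiv:2605.15821
10. Jeyakumar, V., Lasserre, J.B., Li, G., Pham, T.S.: Convergent semidefinite programming relaxations for global bilevel polynomial optimization problems. SIAM J. Optim. **26**, 753–780 (2016)
11. Jiao, L., Lee, J.H., Pham, T.S.: Polynomial mathematical programs with equilibrium constraints and semidefinite programming relaxations (2019). arXiv:1903.09534
12. Krivine, J.-L.: Anneaux préordonnés. J. Analyse Math. **12**, 307–326 (1964)
13. Lasserre, J.B.: On representations of the feasible set in convex optimization. Optim. Lett. **4**, 1–5 (2010)
14. Lasserre, J.B.: A Lagrangian relaxation view of linear and semidefinite hierarchies. SIAM J. Optim. **23**, 1742–1756 (2013)
15. Lasserre, J.B., Toh, K.C., Yang, S.: A bounded degree SOS hierarchy for polynomial optimization. EURO J. Comput. Optim. **5**, 87–117 (2017)
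16. Luo, Z.Q., Pang, J.-S., Ralph, D.: Mathematical Programs with Equilibrium Constraints. Cambridge University Press, Cambridge (1996)
17. Mangasarian, O.L., Fromovitz, S.: The Fritz John necessary optimality conditions in the presence of equality and inequality constraints. J. Math. Anal. Appl. **17**, 37–47 (1967)
18. Marshall, M.: Positive Polynomials and Sums of Squares. Mathematical Surveys and Monographs, vol. 146. American Mathematical Society, Providence (2008)
19. Schmüdgen, K., Schötz, M.: Positivstellensätze for semirings (2022). arXiv:2207.02748
20. Schweighofer, M.: An algorithmic approach to Schmüdgen's Positivstellensatz. J. Pure Appl. Algebra **166**, 307–319 (2002)
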